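# How well can a quantum Zeno wall isolate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian learning via the quantum Zeno effect divides a spin chain into patches by freezing the qubits between them. We ask how much crosstalk must pass through such a wall when the number of kicks is finite. For a wall of $w$ qubits, unknown nearest-neighbor couplings of strength $J$, and $r$ interventions in a time $T$, the optimal worst-case crosstalk is of order $\min\{1,JT(JT/r)^{2w}\}$ once $r$ exceeds a constant. The lower bound covers arbitrary interventions that preserve the frozen state, including measurements, resets and ancilla-assisted operations. It is attained with $Z$ gates alone, uniformly in the length of the chain. The limitation is caused by freezing itself: if Clifford kicks are allowed, a single wall qubit isolates to any order in $1/r$. This last result extends to every interaction geometry of bounded degree. All sequences use only forward evolution and are independent of the couplings.

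## I. Introduction

Large quantum devices are easier to characterize when they can be cut into small independent pieces. Franceschetto, Pagliaro, Pereira, Zambrano and Acín [1] make these cuts with the quantum Zeno effect. They prepare selected qubits in $|0\rangle$, kick them with virtual $Z$ gates, and perform process tomography on the patches in between. Earlier work makes similar cuts with random Pauli gates [2]. Following Casanova and Ticozzi [3], we call the controlled qubits a *wall*.

The analysis in Ref. [1] uses a general Zeno bound [4], which decreases as $1/r$ with the number of kicks and grows with the system size. Symmetric sequences improve the rate to $1/r^2$ [5]. Higher orders have been obtained from product formulas with negative time steps [6], or by combining the results of separate experiments [7]. It is also known that forward-time sequences can keep a qubit frozen to arbitrarily high order [8, 9].

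A wall that ends in its initial state may nevertheless have carried a signal, because its brief excitations mediate an interaction between its neighbors. Conversely, an error that only changes the Hamiltonian inside each patch does not harm their independence. Isolation is therefore a separate task from freezing, and from approximating the Zeno Hamiltonian. How well can it be achieved, and what is gained by making the wall wider?

In this work, we answer both questions up to constant factors. Each frozen qubit contributes exactly two powers of the kick interval. No choice of timing, randomization or state-preserving intervention does better, and $Z$ gates suffice. We then show that a wall which is allowed to leave its initial state obeys no such restriction.

Section II defines the problem and recalls two tools. Section III describes the construction, and Section IV states the guarantees. Section V compares them with earlier results. All proofs are in the appendices.

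## II. Preliminaries

Consider a finite chain of qubits with Hamiltonian

$$
H=\sum_b h_b,\qquad \|h_b\|\le J,
$$

where $h_b$ acts on qubits $b$ and $b+1$. Single-qubit terms are included in the $h_b$. The wall is $W=\{1,\dots,w\}$. The nonempty sets of qubits on its two sides are $L$ and $R$. We write $|\mathbf 0\rangle=|0\rangle^{\otimes w}$ and $n_j=|1\rangle\langle1|_j$.

A *protocol* prepares the wall in $|\mathbf 0\rangle$, together with a private ancilla. It then evolves the chain for a time $T$, with interventions at no more than $r\ge1$ instants. An intervention is an instantaneous quantum channel on the wall and the ancilla. The instants and channels are chosen in advance, possibly at random, and do not depend on $H$.

The protocol is *freezing* if every intervention leaves the wall in $|\mathbf 0\rangle$ whenever it finds it there. This includes $Z$ rotations by arbitrary angles, computational-basis measurements and resets.

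Discarding the wall and the ancilla gives a channel $\Lambda$ on $L\cup R$. Its *crosstalk* is

$$
\chi=\min_{\Lambda_L,\Lambda_R}\|\Lambda-\Lambda_L\otimes\Lambda_R\|_\diamond ,
$$

where the minimum is over channels on the two sides.

### A. Cycles of unitary kicks

A *cycle* of duration $\tau$ has the propagator

$$
U(\tau)=\prod_{l=1}^{\nu-1}C_l^\dagger e^{-it_l\tau H}C_l,\qquad t_l\ge0,\quad \sum_l t_l=1,
$$

where each $C_l$ is a product of single-qubit gates on the wall. It uses at most $\nu$ interventions.

The Magnus expansion expresses $\log U(\tau)$ through nested commutators of conjugated Hamiltonian terms. Its coefficient of $\tau^n$ therefore involves only connected collections of $n$ terms. For a fixed order $p$, we write $\equiv$ for equality of power series through $\tau^p$.

### B. Reachable propagators

Truncating all commutators at order $p$ turns the design of a cycle into a control problem on a nilpotent Lie group. We use two classical results about a connected Lie group whose Lie algebra is generated by a finite set $\Xi$.

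* **Krener's theorem** [10]. The set of finite products of elements $e^{t\xi}$, with $\xi\in\Xi$ and $t\ge0$, has interior points arbitrarily close to the identity.
* **The Chow–Rashevskii theorem** [11]. There is a finite list $\xi_1,\dots,\xi_m\in\Xi$ such that $(t_1,\dots,t_m)\mapsto e^{t_m\xi_m}\cdots e^{t_1\xi_1}$ maps each neighborhood of $0$ onto a neighborhood of the identity.

## III. Protocol overview

Kicking all wall qubits simultaneously does not suffice, since it leaves terms such as $X_jX_{j+1}$ untouched. Even when the first-order average is correct, a commutator of $w+1$ bonds can cross the wall. Locality alone thus suggests a crosstalk rate of order $\tau^w$. We double this exponent in three stages.

First, we design a smooth control. Each way of flipping one wall qubit, or two adjacent ones, is modulated at its own frequencies. A bond that is used only once then separates the wall into blocks that can be averaged independently. A block of $a$ qubits whose internal bonds are all used at least twice responds at order $\tau^{2a-1}$ or higher. A time-reversal symmetry removes odd orders, so the block contributes $\tau^{2a}$. The product over the blocks is $\tau^{2w}$.

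Second, we convert this control into finitely many $Z$ kicks. A Trotter approximation would introduce new crosstalk. Instead, we choose the control so that its truncated propagator lies in the interior of the reachable set. This allows an exact realization through order $2w$.

Third, we repeat the resulting cycle. The first two stages are carried out once for each $w$, and an experiment only needs the following routine.

> **Algorithm 1.** *Input:* a time $T$, a cycle with $\nu$ interventions, and a budget $r\ge\nu$.
>
> 1. Prepare each wall in $|\mathbf 0\rangle$ and the patches in any state.
> 2. Set $m=\lfloor r/\nu\rfloor$ and $\tau=T/m$.
> 3. Apply $U(\tau)$ a total of $m$ times.

## IV. Performance guarantees

We begin with the obstruction, which comes from a version of the quantum East model [12].

**Theorem 1.** *For each $w$ there is $c_w>0$ with the following property. For every freezing protocol, there is $\lambda\in[-1,1]$ such that the Hamiltonian*

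$$
H_\lambda=J\sum_{j=0}^{w-1}n_jX_{j+1}+J\lambda\,n_wn_{w+1}\tag{1}
$$

*has crosstalk*

$$
\chi\ \ge\ c_w\min\Big\{1,\ JT\Big(\frac{JT}{r}\Big)^{2w}\Big\}.
$$

The proof exhibits a signal: the final state of qubit $w+1$ depends on the initial value of qubit $0$. The same argument limits convergence to the Zeno dynamics, however wide the wall is.

**Corollary 1.1.** *Let $\Lambda_{\rm Z}$ be the unitary channel generated by $\langle\mathbf 0|H|\mathbf 0\rangle$ in time $T$. For every $w$ and every freezing protocol,*

$$
\sup_H\|\Lambda-\Lambda_{\rm Z}\|_\diamond\ge c\min\{1,(JT)^3/r^2\},
$$

*where $c>0$ is absolute.*

Isolation can be much more accurate than this, because the bound of Theorem 1 is attained.

**Theorem 2.** *For each $w$ there are a constant $C_w$ and a cycle of $Z$ kicks with $\nu_w$ interventions such that the following holds. For every chain, every $H$, every $T$ and every $r\ge\nu_w$, Algorithm 1 gives*

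$$
\|\Lambda-\mathcal U_L\otimes\mathcal U_R\|_\diamond\le C_w\,JT\Big(\frac{JT}{r}\Big)^{2w}
$$

*for some unitary channels $\mathcal U_L$ and $\mathcal U_R$.*

**Corollary 2.1.** *Divide a chain into patches of at least $2w$ qubits, separated by walls of width $w$, and run this cycle on all walls simultaneously. The evolution of each patch is then within $O_w\big(JT(JT/r)^{2w}\big)$, in diamond norm, of a unitary channel that does not depend on the states of the other patches.*

We next drop the freezing requirement and allow a general geometry. Suppose that every term of $H$ has norm at most $J$ and acts on at most $k$ qubits, and that every qubit belongs to at most $d$ terms. The supports are known. Partition the qubits into a wall and patches, so that no term meets two different patches.

**Theorem 3.** *For every $p$ there is a cycle of single-qubit Clifford kicks on the wall, with at most $\nu=\nu(p,k,d)$ interventions, such that the following holds for $r\ge\nu$. For each patch $P$, the propagator of Algorithm 1 is within*

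$$
C\,JT\Big(\frac{JT}{r}\Big)^{p}
$$

*in operator norm of a product unitary $U_P\otimes U_{P^c}$. The constant $C$ depends only on $p,k,d$ and the number of terms joining $P$ to the wall. In the chain of Section II, a one-qubit wall achieves $\chi=O_p\big(JT(JT/r)^p\big)$.*

Together, these statements give the cost of cutting a chain.

**Main result.** *Fix $w$, let $JT\ge1$, and let $\epsilon$ be sufficiently small in terms of $w$. To guarantee crosstalk at most $\epsilon$ with a freezing protocol,*

$$
r=\Theta\!\left(JT\,(JT/\epsilon)^{1/(2w)}\right)
$$

*interventions are necessary and sufficient, and they can all be $Z$ kicks. With Clifford kicks on a single qubit, $O_p\big(JT(JT/\epsilon)^{1/p}\big)$ interventions suffice for every $p$. No constant depends on the length of the chain.*

## V. Discussion and Conclusion

We have determined how the isolation provided by a Zeno wall depends on its width, the evolution time and the number of interventions. For a chain of $N$ qubits, the guarantee used in Ref. [1] calls for $O(N^2J^2T^2/\epsilon)$ kicks. For the task of isolation, our results remove the dependence on $N$ and give the optimal dependence on $T$ and $\epsilon$ among freezing protocols.

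The isolated patches do not evolve exactly under the Zeno Hamiltonian, as Corollary 1.1 shows. Their generator is a truncated Magnus series, which is a polynomial in $\tau$. Its constant term can be recovered by interpolation from several cycle durations. We make no new claim about the sample complexity of learning.

The closest earlier results concern order barriers. For $w=1$, the rate $r^{-2}$ is achieved by known symmetric sequences [5, 6]. For reflection kicks, the corresponding obstruction is an instance of the Sheng–Suzuki barrier [13]. Beauchard, Busnot Laurent and Marbach [14] relate that barrier to a hierarchy of sign-definite Lie brackets, and they construct splitting schemes through controllability. We adopt this viewpoint, but our target is any product evolution. Theorem 1 also holds at all times and for nonunitary interventions.

Static fields provide another way to build barriers. Gebert, Moon and Nachtergaele [15] gain one inverse power of the field for each of several well-separated impurities, with a prefactor exponential in time. Normal forms give barriers in quasi-periodic fields [16], and prethermal methods give learning guarantees with size-independent field strength [17]. These are upper bounds for specified fields. To our knowledge, the optimal exponent for a kicked wall has not been determined before.

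Theorem 3 asks for more than high-order dynamical decoupling [9, 18]. Decoupling makes the propagator trivial on the controlled qubits, but it permits new interactions within their environment. Our cycles exclude all such interactions between patches.

The results assume ideal instantaneous kicks. The cycles are obtained by existence arguments, and we have no useful bound on their lengths. Finding short ones is the main step toward an experiment. It also remains open whether Pauli kicks suffice in Theorem 3.

## Appendix A: Proof of Theorem 1 and its corollary

Throughout the appendices we set $J=1$. On the wall, define

$$
K=X_1+\sum_{j=1}^{w-1}n_jX_{j+1},\qquad B=K-in_w .
$$

The following estimate is a case of the relation between hypocoercivity and short-time decay [19]. We include a proof.

**Lemma A.** *There is $\gamma_w>0$ such that $\|e^{-itB}\|\le e^{-\gamma_wt^{2w+1}}$ for $0\le t\le1$.*

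*Proof.* Let $E_m$ be the span of the basis states whose rightmost $1$ is at site $m$, with $E_0=\mathbb C|\mathbf 0\rangle$. For $m<w$, the operator $B$ maps $E_m$ into $E_0\oplus\dots\oplus E_{m+1}$. Its component from $E_m$ to $E_{m+1}$ flips qubit $m+1$ and is an isometry.

If the highest nonzero component of $\psi$ lies in $E_m$, it follows that $n_wB^{w-m}\psi\ne0$. By compactness, $\sum_{j=0}^w\|n_wB^j\psi\|^2$ is bounded away from zero on unit vectors.

Let $q(s)$ be the degree-$w$ Taylor polynomial of $n_we^{-isB}\psi$. Equivalence of norms on polynomials gives, for $t\le1$,

$$
\int_0^t\|q(s)\|^2ds\ \ge\ c\sum_{j=0}^w t^{2j+1}\|n_wB^j\psi\|^2\ \ge\ c'\,t^{2w+1}.
$$

The Taylor remainder has norm $O(t^{w+3/2})$ in $L^2[0,t]$. Hence

$$
1-\|e^{-itB}\psi\|^2=2\int_0^t\|n_we^{-isB}\psi\|^2ds\ge c''t^{2w+1}
$$

for small $t$, uniformly over unit vectors. The integral is nondecreasing, so the bound extends to $t\le1$ with a smaller constant. ∎

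Now evolve under (1), with qubit $w+1$ initially in $|+\rangle$. If qubit $0$ is in $|0\rangle$, the Hamiltonian annihilates the state and the interventions keep the wall in $|\mathbf 0\rangle$. Qubit $w+1$ then stays in $|+\rangle$.

If qubit $0$ is in $|1\rangle$, write the final coherence of qubit $w+1$ as $\langle1|\rho|0\rangle=\Phi(\lambda)/2$. The two final states of this qubit differ by $|1-\Phi(\lambda)|$ in trace norm, whereas a product channel would make them equal. For any $\kappa>2\max_\lambda\chi$ we thus have

$$
|1-\Phi(\lambda)|\le\kappa\qquad(-1\le\lambda\le1).\tag{A1}
$$

To compute $\Phi$, start from the initial state of the wall and ancilla. In a gap of length $t$ between interventions, apply

$$
Y\mapsto e^{-it(K+\lambda n_w)}\,Y\,e^{itK}.
$$

Apply each intervention at its instant, take the trace at the end, and average over any random choices. Channels do not increase the trace norm of any operator. Hence $\Phi$ is entire, and $|\Phi|\le1$ for $\operatorname{Im}\lambda\le0$.

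Set $\ell=\min\{1,T/(4r)\}$. There are at most $r+1$ gaps, so they contain at least $T/\ell-(r+1)\ge T/(2\ell)$ disjoint intervals of length $\ell$. Lemma A gives

$$
|\Phi(-i)|\le\exp(-\gamma_wT\ell^{2w}/2).\tag{A2}
$$

To compare (A1) with (A2), consider

$$
f(\lambda)=\operatorname{Re}\frac{\kappa}{\kappa+1-\Phi(\lambda)}.
$$

This function is bounded, nonnegative and harmonic in the lower half-plane. By (A1), it is at least $1/2$ on $[-1,1]$. The Poisson formula yields

$$
\frac{\kappa}{\kappa+1-|\Phi(-i)|}\ \ge\ f(-i)\ \ge\ \frac1{2\pi}\int_{-1}^1\frac{dx}{1+x^2}=\frac14 .
$$

Therefore $3\kappa\ge1-\exp(-\gamma_wT\ell^{2w}/2)$. If $\ell=1$, then $T\ge4$ and this is bounded below by a positive constant. Otherwise $\ell=T/(4r)$. Theorem 1 follows in both cases. ∎

For Corollary 1.1, take $H=X_w+\lambda n_wn_{w+1}$. Its Zeno dynamics is the identity, so (A1) holds for every $\kappa>\sup_H\|\Lambda-\Lambda_{\rm Z}\|_\diamond$. The argument now applies with $K=X_w$, using Lemma A for a wall of width one. ∎

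## Appendix B: Two lemmas on cycles

Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_p$ be a finite-dimensional graded real Lie algebra generated by $\mathfrak g_1=\mathbb Rx_0\oplus\mathcal V$. Let $G=\exp\mathfrak g$. The dilation $\Delta_\mu$ is the automorphism that multiplies $\mathfrak g_j$ by $\mu^j$.

Let $\mathcal F\subset\mathcal V$ be a finite set whose convex hull is a neighborhood of $0$ in $\mathcal V$. Denote by $S=S(\mathcal F)$ the set of finite products of elements $e^{t(x_0+v)}$, with $t\ge0$ and $v\in\mathcal F$. Its interior is $S^\circ$, and its closure is $\bar S$. All three sets are invariant under dilations with $\mu>0$.

The *propagator* of a control $v(t)$ is $\mathcal T\exp\int(x_0+v(t))\,dt$. By the Trotter formula, it belongs to $\bar S$ whenever $v$ is piecewise continuous and takes values in the convex hull of $\mathcal F$.

**Lemma B.**

1. *The sets $\bar SS^\circ$ and $S^\circ\bar S$ are contained in $S^\circ$, and the interior of $\bar S$ is $S^\circ$.*
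2. *If $u\in S^\circ$ and $\mathcal C\subset G$ is compact, then $u^m\mathcal C\subset S^\circ$ for all sufficiently large $m$.*

Part 1 is standard. Part 2 is an analogue of known controllability results for linear systems on Lie groups [20].

*Proof.* Let $g\in\bar S$ and $u\in S^\circ$. Choose $g'\in S$ so close to $g$ that $g'^{-1}gu\in S^\circ$. Then $gu$ lies in the open subset $g'S^\circ$ of $S$. The other order is symmetric. If $g$ is interior to $\bar S$, Krener's theorem provides $u\in S^\circ$ with $gu^{-1}\in\bar S$. Hence $g\in S^\circ$.

For part 2, the open sets $u^{-m}S^\circ$ increase with $m$, so it suffices to show that they cover $G$. We use downward induction on $G_j=\exp(\mathfrak g_j\oplus\dots\oplus\mathfrak g_p)$, starting from $G_{p+1}=\{1\}$.

Let $x\in G_j$. For large $n$ we have $ux^{1/n}\in S^\circ$. Since $G_j/G_{j+1}$ is central in $G/G_{j+1}$,

$$
(ux^{1/n})^n=z\,u^nx\qquad\text{for some }z\in G_{j+1}.
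$$

By induction, $u^mz^{-1}\in S^\circ$ for some $m$. Multiplying these two interior points gives $u^{m+n}x\in S^\circ$. ∎

The next lemma turns a formal identity into a size-independent estimate. It applies to Hamiltonians with locality parameters $k,d$ as in Theorem 3.

**Lemma C.** *Partition the qubits into sets $P,Q,F$, where $F$ may be empty. Suppose that at most $b$ terms are contained in neither $P$ nor $Q$, and that a cycle satisfies*

$$
\log U(\tau)\,|\mathbf 0\rangle_F\equiv|\mathbf 0\rangle_F\otimes\big(K_P(\tau)+K_Q(\tau)\big),
$$

*where $K_P$ and $K_Q$ act on $P$ and $Q$. Then, for each $\tau>0$, there are unitaries $U_P,U_Q$ such that*

$$
\big\|U(\tau)^m|\mathbf 0\rangle_F-|\mathbf 0\rangle_F\otimes U_P^m\otimes U_Q^m\big\|\le Cm\tau^{p+1}
$$

*for all $m$. The constant $C$ depends only on $p,k,d,b$.*

*Proof.* Let $U_0$ be the cycle with the exceptional terms deleted. It is a product of unitaries on $P$ and $Q$. The operator $V=U_0^{-1}U$ is generated by the exceptional terms in the interaction picture.

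A commutator of one term with $n$ successive local Hamiltonians has norm at most $n!(2kd)^n$. By the Dyson series, each exceptional term therefore has norm at most $2$ in the interaction picture, for complex $|\tau|\le\tau_0=1/(4kd)$. On this disk $V$ is analytic, and $\|V\|\le e^{2b\tau_0}$.

Let $\Theta(\tau)$ be the degree-$p$ Taylor polynomial of $\log\langle\mathbf 0|V|\mathbf 0\rangle$. Cauchy's estimates bound its coefficients in terms of $p,k,d,b$. By hypothesis, $V|\mathbf 0\rangle\equiv|\mathbf 0\rangle\otimes e^\Theta$, and $\Theta$ is a sum of an operator on $P$ and one on $Q$. Unitarity of $V$ makes $\Theta$ anti-Hermitian for real $\tau$.

The Schwarz lemma now gives

$$
\|V|\mathbf 0\rangle-|\mathbf 0\rangle\otimes e^\Theta\|\le C\tau^{p+1}
$$

for $\tau\le\tau_0$. For larger $\tau$ the bound is trivial after enlarging $C$. Take $U_P\otimes U_Q=U_0e^\Theta$ and telescope over the $m$ cycles. ∎

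In Algorithm 1 we have $m\ge r/(2\nu)$, so the error in Lemma C is at most

$$
C\,T\,(2\nu T/r)^p.\tag{B1}
$$

The corresponding diamond distance is at most twice this quantity.

## Appendix C: Screening by smooth modulation

Let $\mathcal A$ consist of the singletons $\{j\}$ and the adjacent pairs $\{j,j+1\}$ in $W$. A Pauli string *flips* a qubit if it acts there as $X$ or $Y$. For each $\alpha\in\mathcal A$, fix a finite sum

$$
\phi_\alpha(\theta)=\sum_l a_{\alpha l}\cos\theta_{\alpha l}.
$$

Different $\alpha$ use different angles. The symbol $\mathbb E$ denotes the uniform average over all angles. Fix an order $p$ and frequencies $\omega=(\omega_{\alpha l})$ such that

$$
z\cdot\omega\ne0\quad\text{for all integer vectors with }0<\|z\|_1\le p.\tag{C1}
$$

Let $\eta$ be a smooth function on $[0,1]$ that vanishes near both endpoints. To *modulate* a bond operator, multiply each Pauli component that flips exactly the wall qubits in $\alpha$ by $\eta(t)\phi_\alpha(\theta)$. Components that flip no wall qubit are unchanged.

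For the induction below, we allow $L$ and $R$ to be empty. An outer bond then acts only on its wall qubit. We also allow arbitrary complex bond operators that depend smoothly on $t$. Let $A_b(t,\theta)$ be their modulations, and put

$$
A=\sum_bs_bA_b .
$$

The $s_b$ are commuting indeterminates, and monomials of total degree above $p$ are discarded. We call $s_1,\dots,s_{w-1}$ the *inner* variables. All estimates in this appendix apply coefficient by coefficient, for a fixed chain.

For real $\delta\ne0$, solve

$$
\dot U=A(t,\theta+\omega t/\delta)\,U,\qquad U(0)=1.
$$

Let $O(t,\theta)$ be the modulation of an operator on $\{w\}\cup R$. Define the following operator on $L\cup R$:

$$
\langle O\rangle(t)=\mathbb E\,\langle\mathbf 0|U(t)^{-1}O(t,\theta+\omega t/\delta)U(t)|\mathbf 0\rangle .
$$

**Lemma D.** *The function $\langle O\rangle$ has a uniform asymptotic expansion in even powers of $\delta$, with coefficients smooth in $t$. Every monomial containing $s_0$ has coefficient $O(\delta^{2w})$.*

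*Proof.* We first apply the usual averaging method for a slowly modulated drive [21]. We seek series

$$
\Omega=\sum_{n\ge0}\delta^n\Omega_n(t,\theta),\qquad D=\sum_{n\ge0}\delta^nD_n(t)
$$

such that

$$
U(t)\sim\Omega(t,\theta+\omega t/\delta)\,Y(t),\qquad \dot Y=DY,\quad Y(0)=1.\tag{C2}
$$

Set $\Omega_0=1$, require $\mathbb E\Omega_n=0$ for $n\ge1$, and solve

$$
D_n=\mathbb E[A\Omega_n],\qquad
\omega\cdot\partial_\theta\Omega_{n+1}=A\Omega_n-\partial_t\Omega_n-\sum_{j=0}^n\Omega_jD_{n-j}.\tag{C3}
$$

The last right-hand side has mean zero. Its Fourier modes satisfy $\|z\|_1\le p$, because each factor $A$ carries one variable $s_b$. Thus (C1) gives a unique solution.

Near $t=0$ and $t=1$ we have $\Omega=1$. Truncating the series at order $n$ leaves a residual $O(|\delta|^n)$ in the differential equation. Duhamel's formula then proves (C2), uniformly in $t$ and $\theta$, for both signs of $\delta$.

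The recursion has two further consequences. First, $\Omega_n$ has degree at most $n$ in the variables $s_b$, and $D_n$ has degree at most $n+1$. Second, $D$ commutes with each wall operator $Z_j$. Indeed, conjugating $A$ by $Z_j$ is the same as shifting $\theta_{\alpha l}$ by $\pi$ for all $\alpha\ni j$, and (C3) respects this symmetry.

Put $Y_0=\langle\mathbf 0|Y|\mathbf 0\rangle$. It is generated by $D^0=\langle\mathbf 0|D|\mathbf 0\rangle$, and

$$
\langle O\rangle\sim Y_0^{-1}\,\widetilde O\,Y_0,\qquad
\widetilde O=\langle\mathbf 0|\,\mathbb E[\Omega^{-1}O\Omega]\,|\mathbf 0\rangle.\tag{C4}
$$

This gives the required expansion. The substitution $(\delta,\theta)\mapsto(-\delta,-\theta)$ leaves every cosine unchanged. Hence $\langle O\rangle$ is even in $\delta$, and the odd coefficients vanish.

We prove the last assertion by induction on $w$. Fix a monomial containing $s_0$, and let $m_1,\dots,m_{w-1}$ be its inner exponents.

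*Case 1: some $m_c=0$.* We may set $s_c=0$. The chain then splits at bond $c$, and $U^{-1}OU$ does not depend on $s_0$. The coefficient vanishes.

*Case 2: all $m_c\ge2$.* This case includes $w=1$. Define the *weight* of a term as its power of $\delta$ minus its degree in the inner variables.

Terms of $D^0$ containing only inner variables are scalars. They cancel in (C4), so we delete them. By the degree bounds, a remaining term with $j\ge1$ non-inner factors has weight at least $j-1$. The weight-zero part of $D^0$ is therefore a sum of an operator on $L$ and an operator on $R$. The latter does not contain $s_0$.

Similarly, a term of $\widetilde O$ with $j$ non-inner factors has weight at least $j$. Its weight-zero part acts on $R$ and does not contain $s_0$.

All weights are nonnegative, and they add under multiplication. In the weight-zero part of (C4), the evolution on $L$ cancels, so this part is independent of $s_0$. Our monomial thus first appears at a power of $\delta$ no smaller than

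$$
1+\sum_cm_c\ \ge\ 2w-1 .
$$

Since odd powers vanish, its coefficient is $O(\delta^{2w})$.

*Case 3: some $m_c=1$.* Expand to first order in $s_c$ around the chain cut at bond $c$. The two halves have walls of widths $c$ and $w-c$, and they depend on disjoint sets of angles. The components of $A_c$ that flip both $c$ and $c+1$ average to zero, because their angles occur nowhere else.

Each other component has the form $g(t)B'\otimes B''$. Here $g$ is smooth, and $B',B''$ are modulated Pauli operators on qubits $c$ and $c+1$. Its contribution to $\langle O\rangle(t)$ is

$$
s_c\int_0^t g(t')\,\langle B'\rangle_{\rm left}(t')\otimes\mathcal K(t,t')\,dt',
\qquad
\mathcal K(t,t')=\mathbb E\langle\mathbf 0|[O(t),B''(t')]|\mathbf 0\rangle .\tag{C5}
$$

The operators in $\mathcal K$ are in the Heisenberg picture of the right half.

By induction, each matrix element of the relevant coefficient of $g\langle B'\rangle_{\rm left}$ has the form

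$$
\sum_{n=2c}^{2w-1}\delta^n\psi_n(t')+O(\delta^{2w}),
$$

with $\psi_n$ smooth and independent of $\delta$. The remainder contributes $O(\delta^{2w})$ to (C5), since $\mathcal K$ is bounded.

The expression $s_c\int_0^t\psi_n(t')\mathcal K(t,t')\,dt'$ is exactly the part of $\langle O\rangle$ linear in $s_c$ for the right half, when that half is given the left outer bond $\psi_nB''$. By induction it is $O(\delta^{2(w-c)})$. Multiplying by $\delta^n$, with $n\ge2c$, completes the proof. ∎

We now return to the original chain. Take $A_b$ to be the modulation of $-ih_b$.

**Lemma E.** *With all $s_b=\tau$, there are operators $K_L,K_R$ on the two sides, depending on $\tau$ and $\delta$, such that*

$$
\log U(1)\,|\mathbf 0\rangle\equiv|\mathbf 0\rangle\otimes(K_L+K_R)+O(\delta^{2w})
$$

*for every $\theta$.*

*Proof.* At $t=1$ we have $U\sim Y$, and $Y$ commutes with the wall operators $Z_j$. Work modulo $\delta^{2w}$, and let $Y_{00}$ be $Y_0(1)$ with $s_0$ set to zero. It is a product of an operator on $L$ and one on $R$.

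Lemma D gives $Y_0^{-1}OY_0=Y_{00}^{-1}OY_{00}$ for every $O$ on $R$. Thus $Y_0Y_{00}^{-1}$ commutes with all operators on $R$, so it acts only on $L$. Hence $Y_0=Y_L\otimes Y_R$, with both factors equal to $1+O(\tau)$. Taking logarithms proves the claim. ∎

## Appendix D: Proof of Theorem 2 and its corollary

Set $p=2w$. Write

$$
H=H_0+\sum_{\alpha\in\mathcal A}V_\alpha,
$$

where $H_0$ flips no wall qubit and $V_\alpha$ flips exactly those in $\alpha$. Let $\mathfrak g$ be the free nilpotent Lie algebra of step $p$ on $x_0$ and the $x_\alpha$. For $x\in\mathfrak g$, let $x[H]$ denote the result of substituting $x_0\mapsto-i\tau H_0$ and $x_\alpha\mapsto-i\tau V_\alpha$.

Let $\mathfrak k$ be the space of those $x$ for which $x[H]|\mathbf 0\rangle$ has the form $|\mathbf 0\rangle\otimes(K_L+K_R)$ for every chain and every $H$. This linear subspace is invariant under dilations. Our goal is a cycle whose logarithm lies in $\mathfrak k$.

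**Step 1: reduction to an interior point.** Products of $Z$ gates give the control set

$$
\mathcal F_Z=\Big\{\sum_\alpha z_\alpha x_\alpha:\ z\in\{\pm1\}^w\Big\},\qquad z_\alpha=\prod_{j\in\alpha}z_j .
$$

Averaging with probabilities $2^{-w}(1\pm z_\alpha)$ gives $\pm x_\alpha$. Put $S=S(\{\pm x_\alpha\}_\alpha)$. Then $S\subset\overline{S(\mathcal F_Z)}$, and Lemma B gives $S^\circ\subset S(\mathcal F_Z)$. It therefore suffices to find a point of $S^\circ\cap\exp\mathfrak k$.

**Step 2: choice of frequencies.** We claim that there is a control of period one,

$$
v(t)=\sum_{\alpha,l}a_{\alpha l}\cos(\omega_{\alpha l}t)\,x_\alpha,\qquad\sum_{\alpha,l}|a_{\alpha l}|\le1,
$$

that satisfies (C1) and whose propagator $u$ over one period lies in $S^\circ$.

By Krener's theorem and a dilation, some piecewise constant control on $[0,\pi]$ has its propagator in $S^\circ$. The propagator depends continuously on the control in $L^1$. We may thus replace each component by a finite cosine series. We may then perturb the frequencies to positive rationals that avoid the finitely many hyperplanes in (C1).

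For $0<\mu\le1$, the automorphism that fixes $x_0$ and sends $x_\alpha$ to $\mu x_\alpha$ maps $S$ into $\bar S$. By Lemma B it maps $S^\circ$ into $S^\circ$. We use it to make the sum of the absolute amplitudes at most one.

Now continue the control to a common period larger than $\pi$. Its propagator remains in $S^\circ$, because $\bar SS^\circ\subset S^\circ$. A dilation makes the period one and proves the claim.

**Step 3: an approximate solution.** Choose $0\le\eta\le1$ with $\eta=1$ on $[1/3,2/3]$. For $M$ a positive multiple of three, let $g_M$ be the propagator of $\eta(t)v(Mt)$ on $[0,1]$. These elements are bounded in $G$.

For each fixed $H$, the condition defining $\mathfrak k$ consists of linear equations on $\mathfrak g$. By Lemma E, with $\theta=0$ and $\delta=1/M$, the element $\log g_M$ satisfies them up to $O(M^{-p})$. Since $\mathfrak g$ is finite-dimensional, finitely many such equations define $\mathfrak k$. Hence there are $k_M\in\exp\mathfrak k$ with

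$$
\log k_M-\log g_M=O(M^{-p}).
$$

**Step 4: exact correction.** Splitting $[0,1]$ into thirds gives

$$
g_M=a_M\,\Delta_{1/M}(u^{M/3})\,b_M,
$$

where $a_M,b_M\in\bar S$ are bounded. Set $y_M=b_Mg_M^{-1}k_Mb_M^{-1}$. Then $\log y_M=O(M^{-p})$, and

$$
k_M=a_M\,\Delta_{1/M}\big(u^{M/3}\,\Delta_M(y_M)\big)\,b_M .
$$

All degrees in $\mathfrak g$ are at most $p$, so the elements $\Delta_M(y_M)$ lie in a fixed compact set. By part 2 of Lemma B, the middle factor belongs to $S^\circ$ for large $M$. Part 1 then gives $k_M\in S^\circ$.

Fix one such $M$. By Step 1, $k_M$ is realized by finitely many $Z$ kicks and forward evolutions. Its duration is positive, since the $x_0$ coordinate is nonnegative on $S$ and hence positive on $S^\circ$. Rescale the duration to one. The resulting cycle depends only on $w$, and it satisfies the hypothesis of Lemma C with $(P,Q,F)=(L,R,W)$ and $b=w+1$. Equation (B1) proves Theorem 2. ∎

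For Corollary 2.1, a connected set of at most $2w$ bonds cannot meet two walls. Give each bond an independent strength and expand $\log U$ through order $2w$ in these strengths. Each coefficient is the same as in a chain with a single wall. The condition defining $\mathfrak k$ holds coefficient by coefficient, because it holds for all strengths.

Lemma C therefore applies with $P$ a patch, $F$ its adjacent walls, $Q$ the remaining qubits, and $b\le2(w+1)$. ∎

## Appendix E: Proof of Theorem 3

First consider a wall of $q$ qubits. Expand $H=\sum_\sigma\sigma\otimes B_\sigma$ in Pauli strings on the wall, including the identity $I$.

**Lemma F.** *For every $p$ and $q$, there are a cycle of single-qubit Clifford kicks and a real Lie polynomial $\mathcal L$, both independent of $H$, such that*

$$
\log U(\tau)\equiv I\otimes\mathcal L\big((-i\tau B_\sigma)_\sigma\big).
$$

*Proof.* Let $\mathbb A$ be the free associative algebra on symbols $y_\sigma$, truncated above degree $p$. Let $\mathfrak f\subset\mathbb A$ be the real Lie algebra they generate. Inside $M_{2^q}(\mathbb C)\otimes\mathbb A$, let $\mathfrak g$ be the real Lie algebra generated by $x_0=I\otimes y_I$ and

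$$
\mathcal V=\operatorname{span}_{\mathbb R}\{\sigma'\otimes y_\sigma:\ \operatorname{supp}\sigma'=\operatorname{supp}\sigma\ne\emptyset\}.
$$

The available controls are $\sum_{\sigma\ne I}C^\dagger\sigma C\otimes y_\sigma$, where $C$ is a product of single-qubit Cliffords.

For a uniformly random single-qubit Clifford, the nine entries of its rotation matrix have mean zero and are mutually orthogonal, with variance $1/3$. It follows that the coordinates of our controls in $\mathcal V$ have mean zero and are linearly independent. Their convex hull is therefore a neighborhood of $0$. Let $S$ be the associated semigroup.

*An invariant interior point.* Choose $\mu>0$ so that this convex hull contains $\pm\mu\,\sigma'\otimes y_\sigma$ for all the spanning elements of $\mathcal V$. Let $S_{\mathfrak f}$ be the semigroup in $\exp\mathfrak f$ with drift $y_I$ and controls $\pm\mu y_\sigma$, $\sigma\ne I$. It is preserved by the finite group $\Gamma$ of independent sign changes of these $y_\sigma$.

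There is a $\Gamma$-invariant point $g\in S_{\mathfrak f}^\circ$. This is the symmetrization argument of Sussmann [22] and of concatenated decoupling [18]. If $g$ is interior and $\log g$ is invariant below degree $j$, then $\prod_{\gamma\in\Gamma}\gamma(g)$ is interior. By the Baker–Campbell–Hausdorff formula, its logarithm is invariant through degree $j$. Repeating this step $p$ times gives the claim.

*Transfer to the wall.* For $\sigma\ne I$, let $\mathfrak f_\sigma$ be the subspace that is odd under the sign change of $y_\sigma$ and even under the others. Let $\mathfrak f_I$ be the $\Gamma$-invariant subspace. Each $\mathfrak f_\sigma$ contains $y_\sigma$ and is preserved by conjugation with $g$.

Fix strings $\sigma,\sigma'$ with equal supports, possibly empty. Extend $\sigma'$ to a Pauli string that acts nontrivially on every wall qubit. For each string $\rho$, let $\widehat\rho$ be the restriction of this extension to $\operatorname{supp}\rho$. The homomorphism

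$$
y_\rho\mapsto\widehat\rho\otimes y_\rho
$$

maps $S_{\mathfrak f}$ into $\bar S$. The strings $\widehat\rho$ commute and square to one. The homomorphism therefore sends $g$ to $\widehat g=I\otimes g$, and it sends $a\in\mathfrak f_\sigma$ to $\sigma'\otimes a$. Since $g$ is interior,

$$
\widehat g\,e^{\sigma'\otimes a}\in\bar S\qquad\text{for all sufficiently small }a\in\mathfrak f_\sigma.\tag{E1}
$$

Apply the Chow–Rashevskii theorem to the generators $\sigma'\otimes y_\sigma$ of $\mathfrak g$, including $x_0$. For the resulting list $\xi_1,\dots,\xi_m$, set $\xi_j'=\widehat g^{\,j-1}\xi_j\,\widehat g^{\,1-j}$. Then

$$
\widehat g^{\,m}e^{t_m\xi_m}\cdots e^{t_1\xi_1}
=(\widehat g\,e^{t_m\xi_m'})\cdots(\widehat g\,e^{t_1\xi_1'}).
$$

For small $t_j$, every factor on the right belongs to $\bar S$ by (E1). Thus $\bar S$ contains a neighborhood of $I\otimes g^m$. By Lemma B this point lies in $S^\circ$, so a finite Clifford cycle realizes it exactly. Normalize its duration and substitute $y_\sigma\mapsto-i\tau B_\sigma$. ∎

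Now consider the full system. Join two wall qubits whenever both lie in the support of a connected collection of at most $p$ terms. This graph has degree bounded in terms of $p,k,d$, so it has a proper coloring with $q=q(p,k,d)$ colors. Give each wall qubit the kicks that Lemma F assigns to its color.

Expand $\log U$ through order $p$ in independent strengths of the Hamiltonian terms. Only connected collections contribute. To compute the coefficient of one collection, set all other strengths to zero. The wall qubits that remain have distinct colors, so Lemma F applies, with idle qubits added for any missing colors.

No term meets two patches, so each $B_\sigma$ is a sum of single-patch operators. Such sums form a Lie algebra. Every coefficient therefore acts trivially on the wall and is a sum of single-patch operators. Consequently,

$$
\log U(\tau)\equiv\sum_PK_P(\tau).
$$

Lemma C and (B1), with $Q=P^c$ and $F=\emptyset$, give the stated bound for each patch. Taking instead $(P,Q,F)=(L,R,W)$ gives the crosstalk bound for the chain. ∎
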